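\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Undecidability Beyond the Small-Gain Condition\\ for Monotone I/O Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Let $k$ be a bounded, Lipschitz, nonincreasing scalar map with a locally
attracting fixed point at $0$, and suppose that the small-gain condition fails
in the strict sense that $k(k(v))>v$ for some $v>0$. We realize $k$ as the
characteristic of a Lipschitz single-input single-output monotone system, of
large but fixed dimension, with one adjustable rate constant. It is
undecidable, given this constant, whether the negative feedback loop is
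globally stable for all constant delays or has periodic solutions for all
large delays. When periodic solutions occur, the delay that they require has
no computable bound.
\end{abstract}

\section*{Introduction}

The small-gain theory of \cite{AS03,remark,ESS} concerns monotone control
systems
\begin{equation}\label{open}
\dot x=f(x,u),\qquad y=h(x)
\end{equation}
whose output map reverses order, and the negative feedback loops
\begin{equation}\label{closed}
\dot x(t)=f\bigl(x(t),h(x(t-r))\bigr),\qquad r\ge0 .
\end{equation}
It draws conclusions about (\ref{closed}) from the characteristic $k$, which
gives the limiting output under each constant input. For scalar inputs and
outputs, two situations have been studied at length.
\begin{itemize}
\item
{\em The map $k$ has no orbit of period two.} This is the small-gain
condition. Under boundedness assumptions it gives global convergence for every
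delay. Sontag \cite{remark} explained this by embedding the loop in a monotone
system of twice the dimension.
\item
{\em The fixed point of $k$ is linearly unstable.} Periodic solutions are then
known to exist, for suitable delays, in scalar equations \cite{HT,MPN} and in
classes of cyclic and tridiagonal loops \cite{Enciso,AS08,ILW}.
\end{itemize}
For characteristics with negative Schwarzian derivative there is no other case
\cite{Enciso,LR}. In general, however, a locally attracting fixed point can
coexist with period-two orbits. Sontag observed that such orbits produce long
``pseudo-oscillations,'' which an experiment may be unable to tell from true
ones. He asked whether failure of the small-gain condition yields true
periodic orbits for large delays \cite{remark}; see also \cite{AS08}.
Simulations reported in \cite{Enciso} suggest that a stable period-two orbit
is enough. On the other hand, it is known from scalar equations that the
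attractors of a map need not be inherited by the delay equation \cite{IS}.
One might therefore look for a finer test, using all of $f$ and $h$, that
settles the remaining case.

We show that no algorithm provides such a test. This holds for {\em each}
bounded Lipschitz characteristic that has a locally attracting fixed point and
strictly violates the small-gain condition. It holds within a single family of
Lipschitz systems, of fixed dimension, which differ in one rate constant and
thus have identical steady-state data.

Stability is known to be undecidable for saturated linear iterations
\cite{BBKT}, and recent preprints treat polynomial vector fields
\cite{Korda,SLL}. Stability independent of delay is NP-hard for linear
systems with many delays \cite{TO}. These results do not concern monotone
systems. The difficulty here is that all information must pass through one
scalar signal, which the system processes monotonically, and that every
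solution which fails to encode a computation must be made to converge.

\section*{Definitions and Assumptions}

States lie in $\R^n$, ordered coordinatewise. Inputs and outputs are scalar.
As in \cite{remark}, the system (\ref{open}) is {\em i/o anti-monotone} if its
solutions are nondecreasing functions of the initial state and of the input,
and $h$ is nonincreasing. It has {\em characteristic} $k$ if each constant
input $v$ gives a globally asymptotically stable state $x_v$, and
$h(x_v)=k(v)$. Initial data for (\ref{closed}) are arbitrary continuous
functions on $[-r,0]$. We call (\ref{closed}) {\em globally stable} if its zero
solution is Lyapunov stable and attracts all solutions.

Let $k:\R\to\R$ be bounded, Lipschitz and nonincreasing. It has a unique fixed
point, which we place at $0$. We assume:
\begin{itemize}
\item[(K1)] the iterates $k^j(v)$ tend to $0$ for all $v$ near $0$;
\item[(K2)] $k(k(v))>v$ for some $v>0$.
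\end{itemize}
By (K2) and boundedness, $k$ has an orbit of period two.

For $C^1$ characteristics, these assumptions cover all that is left open by
the small-gain theorem and by linearization, apart from the degenerate cases
in which $k^2$ has a fixed point of slope one. Indeed, $k'(0)>-1$ gives (K1),
and a period-two point at which $(k^2)'\ne1$ gives (K2). If instead
$k'(0)<-1$, then every $C^1$ realization with Hurwitz open-loop Jacobian is
linearly unstable for large $r$. To see this, let $\mathcal G$ be its transfer
function, so that $\mathcal G(0)=k'(0)$. By Rouch\'e's theorem, the
characteristic equation $\mathcal G(\zeta/r)e^{-\zeta}=1$ has a root near
$\ln|k'(0)|+i\pi$.

Finally, fix an effective list $M_4,M_5,\ldots$ of all Turing machines. Let
$H_m$ be the number of steps after which $M_m$ halts on a blank tape, with
$H_m=\infty$ if it never does.

\section*{The Main Result}

\begin{quotation}
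\noindent{\bf Theorem.}
{\em There is an integer $n$ with the following property. For each $k$ as
above, satisfying (K1) and (K2), there are i/o anti-monotone systems
$\dot x=f_\theta(x,u)$, $y=h(x)$ on $\R^n$, all with characteristic $k$, in
which $\theta>0$ appears only as a factor multiplying the last equation. The
maps $f_\theta$ and $h$ are Lipschitz, and $h$ is bounded. For
$\theta=10^{-m}$, $m\ge4$:
\begin{itemize}
\item[(a)] the loop (\ref{closed}) is globally stable for every delay
$0\le r<H_m$, hence for every delay if $M_m$ does not halt;
\item[(b)] if $M_m$ halts, the loop has a nonconstant periodic solution for
every sufficiently large delay.
\end{itemize}
If $k$ is piecewise affine with finitely many pieces and rational data, then
so are $h$ and $f_\theta$ for these values of $\theta$.}
\end{quotation}

The members $\theta=10^{-m}$ of the family have the following properties.
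\begin{itemize}
\item
{\em Infinitely many of them have no nonconstant periodic solution at any
delay.} So the question in \cite{remark} has a negative answer for every
characteristic satisfying our assumptions.
\item
{\em No algorithm decides which of them are globally stable for all delays,
or which have nonconstant periodic solutions for large delays.} Either
decision would solve the halting problem.
\item
{\em Any sufficient condition for global stability at all delays, if it can be
confirmed by an algorithm whenever it holds, misses infinitely many stable
members.} Otherwise the non-halting machines could be enumerated. This
applies to unbounded searches for checkable Lyapunov functionals or larger
monotone embeddings.
\item
{\em For the members that oscillate, no computable function of $m$ bounds the
delay needed.} By (a), such a function would bound the finite values of $H_m$.
\end{itemize}

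The proof borrows several familiar ideas. We view one delay interval as a
spatial domain \cite{AGLM}, and approximate a short delay line by a chain of
lags \cite{MacD}. Arbitrary behavior is placed on an unordered set, as in
Smale's construction \cite{Smale} and in dual-rail monotone circuits
\cite{Gold}. Errors start a spreading quiescent region, as in \cite{Kari}.

What makes these ideas work in a scalar monotone loop is the following. A
monotone system can check that its recent input lies {\em above} a code word,
and allow a negative output only then. It can also allow a positive output
only when the input lies {\em below} a code word. An output that keeps
changing sign must pass both checks at nearly the same time, and this forces
the input to {\em be} a code word.

\subsection*{A Recursion that Detects Halting}

Fix a Turing machine $\mathcal U$ with cells $0,1,2,\ldots$, a read-only track
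of input bits, and an initially blank work track. It never moves left of cell
$0$. On an input beginning with $1^L0$, it finds $L$ and ignores the input
from then on. It computes the $m$ for which
\begin{equation}\label{length}
10^m/20\le L<10^m/2
\end{equation}
and simulates $M_m$ (it runs forever if $m<4$). If $M_m$ halts, $\mathcal U$
erases its work track and halts on cell $0$, where it then stays. We arrange
that this takes at least $H_m+10$ steps.

The content $w$ of a cell is its work letter, together with the machine state
if the head is there. ``Blank'' means the blank letter with no head. Write
{\sc start} and {\sc halt} for the initial and final contents of cell $0$. One
step of $\mathcal U$ is a local rule, which computes the new content of a cell
from the contents and input bits of that cell and its two neighbors. We extend
the rule arbitrarily to neighborhoods with several heads.

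A {\em symbol} is a tuple $a=(b,d,e,w)$, with $b,d\in\{\pm1\}$, an input bit
$e$, and a cell content $w$. In a sequence of symbols, the index $i$ is a
{\em wall} if $b_i\ne b_{i-1}$, and it has a {\em token} if $d_i\ne d_{i-1}$.
The triple $\ba_i=(a_{i-1},a_i,a_{i+1})$ is {\em legal} if:
\begin{itemize}
\item[(L1)] $i$ is a wall if and only if $(e_{i-1},e_i)=(0,1)$;
\item[(L2)] if $i$ is a wall with a token, then $w_i=\mbox{\sc halt}$.
\end{itemize}
Define $F(\ba_i)=(-b_i,-d_{i-1},e_i,w')$ as follows. If $i$ is a wall with a
token, $w'=\mbox{\sc start}$. Otherwise $w'$ is given by the local rule, after
these replacements:
\begin{itemize}
\item $w_{i-1}$ is read as blank if $i$ is a wall;
\item $w_i$ and $w_{i+1}$ are read as blank if $i$ has a token;
\item $w_{i+1}$ is read as blank if $i+1$ is a wall or has a token.
\end{itemize}
For $N\ge1$, an {\em $N$-run} is a sequence, indexed by all integers or by all
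large integers, whose triples are legal and satisfy
\[
a_{i+N}=F(\ba_i).
\]
A {\em block} is a maximal string of consecutive indices with $e_i=1$ that
begins at a wall.

\step{Lemma 1.}
{\em (i) If every block of some $N$-run has a length satisfying
(\ref{length}), then $H_m+10\le N$.

(ii) If $H_m<\infty$ and $L$ satisfies (\ref{length}), then for all large $N$
there is a periodic $N$-run whose blocks have length $L$ and begin at the
multiples of $N$.}

\step{Proof.}
(i) We have $b_{i+N}=-b_i$ and $d_{i+N+1}=-d_i$. Hence walls exist and repeat
with period $N$, as do the bits $e_i$, while tokens exist and repeat with
period $N+1$. As these periods are coprime, some large index $i_0$ is a wall
with a token. Call the index $i_0+jN+l$ ``cell $l$ at pass $j$.'' Tokens move
one cell to the right at each pass. Let $J\le N+1$ be the first positive pass
at which cell $0$ has a token, and let $W\le N$ be the distance from $i_0$ to
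the next wall.

Run $\mathcal U$ on a tape of $W$ cells with input
$e_{i_0},\ldots,e_{i_0+W-1}$, letting the head vanish if it leaves the tape.
We claim that, for $1\le j\le J$, the cells $0\le l<\min(j,W)$ at pass $j$
show this computation after $j-1$ steps.

This is true for $j=1$. At a pass $1\le j<J$, cell $j$ has a token, and cells
$0,\ldots,j-1$ have none, by the choice of $J$. In the computation, all cells
$l\ge j$ are still blank after $j-1$ steps. The replacements therefore supply
the local rule with the correct arguments at each cell $l<\min(j+1,W)$. The
claim follows by induction.

By (L2) at pass $J$, the machine halts within $J-1\le N$ steps. By (L1), its
input begins with $1^L0$, where $L$ is the length of a block. So it has
simulated $M_m$, and $H_m+10\le N$.

(ii) Take $N$ larger than $L+2$ plus the running time of $\mathcal U$ on
$1^L0$. Put $b_i=(-1)^{\lfloor i/N\rfloor}$ and
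$d_i=(-1)^{\lfloor i/(N+1)\rfloor}$, and let $e_i=1$ exactly when
$(i\bmod N)<L$. For $1\le j\le N+1$ and $0\le l<N$, let $w_{jN+l}$ be the
content of cell $l$ after $j-1$ steps. Extend $w$ with period $N(N+1)$.

At passes $1,\ldots,N$, the replacements affect only cells that are blank or
outside the tape. At pass $N+1$, cell $0$ has a token and contains {\sc halt},
and the other cells are blank. So $F$ restores the initial configuration.
\eop

\subsection*{The System}

The number $q$ of symbols is even. Number them $1,\ldots,q$, with those having
$e=1$ first. Put $Q=2q$, $P=3q/2$ and $a^*=2q+1-a$. The symbol $a$ will be
transmitted as four successive levels,
\[
\bigl(\kappa_0(a),\kappa_1(a),\kappa_2(a),\kappa_3(a)\bigr)=(a,-a,a^*,-a^*).
\]
Note that $1\le a\le q<a^*\le Q$, and that $a^*\ge P+1$ exactly when $e=1$. A
triple $\ba$ gives twelve levels, which we denote
$v_{-4}(\ba),\ldots,v_7(\ba)$. The sign of $v_l(\ba)$ is $(-1)^l$. We also set
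\[
I(\ba_i)=\begin{cases}
\{0\}&\text{if }(e_{i-1},e_i)=(0,1),\\
\{1/2\}&\text{if }(e_{i-1},e_i)=(1,0),\\
[0,1]&\text{otherwise.}
\end{cases}
\]

\step{Normalizing $k$.}
We may assume that the iterates of $k$ tend to $0$ on $[-1/4,1/4]$, and that
\begin{equation}\label{norm}
|k|\le\tfrac18\ \text{ on }[-\tfrac14,\tfrac14],\qquad
k(\tfrac12)\le-Q,\qquad k(-\tfrac12)\ge Q,\qquad |k|\le Q+1 .
\end{equation}

To justify this, take $A_+>0$ with $k^2(A_+)>A_+$, and $A_-<0$ slightly larger
than $k(A_+)$. Then $k(A_+)<A_-$ and $k(A_-)>A_+$. Since $k^2$ is
nondecreasing, (K1) gives $k^2(B_+)<B_+$ for all small $B_+>0$. Taking $B_-$
slightly smaller than $k(B_+)$, we get arbitrarily small intervals with
\begin{equation}\label{trap}
B_-<0<B_+,\qquad k([B_-,B_+])\subset(B_-,B_+).
\end{equation}
Fix one that lies in $(A_-,A_+)$ and in the basin of $0$. All four endpoints
can be taken rational. There is then an increasing, rational, piecewise affine
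homeomorphism $g$ of $\R$ with $g(0)=0$, $g(\pm1/4)=B_\pm$,
$g(\pm1/2)=A_\pm$, and
\[
\begin{array}{lll}
g(1/8)\ge k(B_-),& g(Q)\le k(A_-),& g(Q+1)\ge\sup k,\\
g(-1/8)\le k(B_+),& g(-Q)\ge k(A_+),& g(-Q-1)\le\inf k .
\end{array}
\]
The map $g^{-1}\circ k\circ g$ has the required properties. If $(f,h)$
realizes it, then $f(x,g^{-1}(u))$ and $g\circ h$ realize $k$, with the same
closed loops.

\step{The dynamics.}
Let $\delta=1/100$ and $K=20Q$. Choose positive integers $\mu$ and $\lambda$
such that
\[
(2Q+3)e^{-\mu\delta/4}\le\delta,\qquad
(2Q+3)\mu\sqrt{18/\lambda}\le\delta/2 .
\]
Both exceed $400$. Let $\sat$ and $\gamma$ be the nearest-point projections of
$\R$ onto $[-1,1]$ and $[0,1]$. The state is
$x=(c,z_0,\ldots,z_{18\lambda},s)$, so $n=18\lambda+3$ does not depend on $k$.
With $\overline z=\max_jz_j$ and $\underline z=\min_jz_j$, the equations are
\begin{equation}\label{plant}
\begin{aligned}
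\dot c&=\mu(\sat(u)-c),\\
\dot z_0&=\mu(u-z_0),\\
\dot z_j&=\lambda(z_{j-1}-z_j),\qquad 1\le j\le18\lambda,\\
\dot s&=\theta(\psi-s),\qquad \psi=\gamma\bigl(2(\overline z-P)-\tfrac12\bigr).
\end{aligned}
\end{equation}
Thus $\psi=0$ when $\overline z\le P+1/4$, and $\psi=1$ when
$\overline z\ge P+3/4$. The variable $c$ will time the sign changes of the
output, the $z_j$ store the recent input, and $s$ measures the lengths of
blocks.

These equations form a feedforward network of stable lags with nondecreasing
couplings. The system is therefore monotone. Each constant or periodic input
has a unique constant or periodic response, and that response is globally
asymptotically stable.

\step{The output.}
A {\em test} $\pi=(\ba,p,\sigma)$ consists of a legal triple, a position
$p\in\{0,1,2,3\}$, and a number $\sigma\in\lambda^{-1}\Z$ with
\begin{equation}\label{age}
|\sigma-9-p|\le3/4 .
\end{equation}
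There are finitely many tests. A test is called odd or even according to the
parity of $p$. Its {\em weight} is $\ell_\pi=|\kappa_p(F(\ba))|$, and its
{\em defect} is
\[
D_\pi(x)=\begin{cases}
\max\bigl\{\max_{j,l}(v_l(\ba)-z_j),\ \min I(\ba)-s\bigr\},&p\text{ odd},\\[2pt]
\max\bigl\{\max_{j,l}(z_j-v_l(\ba)),\ s-\max I(\ba)\bigr\},&p\text{ even}.
\end{cases}
\]
The inner maxima are over the integer pairs with $-4\le l\le7$ and
$|\sigma-j/\lambda-l|\le1/2-\delta$. All such $j$ lie between $0$ and
$18\lambda$. Put
\[
\alpha=\max_{\pi\text{ odd}}\ell_\pi\,\gamma(2-20D_\pi),\qquad
\beta=\max_{\pi\text{ even}}\ell_\pi\,\gamma(2-20D_\pi).
\]
A test contributes its full weight if $D_\pi\le1/20$, and nothing if
$D_\pi\ge1/10$. Finally, define
\begin{equation}\label{output}
h=\max\bigl\{0,\ \min(\beta,-Kc),\ k(\overline z)\bigr\}
-\max\bigl\{0,\ \min(\alpha,Kc),\ -k(\underline z)\bigr\}.
\end{equation}
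Since $\alpha$ is nondecreasing in $x$ and $\beta$ is nonincreasing, $h$ is
nonincreasing. Also $|h|\le Q+1$. The Lipschitz and piecewise affine
assertions of the theorem are clear from the formulas.

Let us check the characteristic. Under a constant input $v\ge0$, the steady
state has $c\ge0$ and $z_j=v$ for all $j$. The first maximum in (\ref{output})
is then $0$. If $\alpha>0$, then $v>9/10$, and (\ref{norm}) gives
$-k(v)\ge Q\ge\alpha$. So the second maximum is always $-k(v)$, and $h=k(v)$.
The case $v\le0$ is symmetric.

When all $|z_j|\le1/2$, we have $\alpha=\beta=0$, and hence
\begin{equation}\label{local}
h(x)=k(\zeta)\quad\text{for some }\zeta\in[\underline z,\overline z].
\end{equation}
This gives Lyapunov stability for every $r\ge0$. Indeed, take a small interval
as in (\ref{trap}), and let all $z_j$ lie in its interior on $[-r,0]$. Until
some $z_j$ reaches an endpoint, $u$ lies in the interval, by (\ref{local}).
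Each $z_j$ is then an average of values in the interval, with positive weight
on its initial value, so it never reaches an endpoint. It follows that $c$
stays small and $s$ decays.

\subsection*{Matches}

From now on $\theta=10^{-m}\le10^{-4}$. Consider a solution of (\ref{plant})
with a continuous input satisfying $|u|\le Q+1$. The statements in this
subsection hold for all large times, and for all times if the solution is
periodic.

We have $|z_0|\le Q+2$, $|\dot z_0|\le(2Q+3)\mu$ and $|\dot s|\le2\theta$.
Moreover:
\begin{itemize}
\item[(F1)] If $|v|\le Q+1$ and $u\le v$ on $[t-\delta/4,t]$, then
$z_0(t)\le v+\delta$. The corresponding statement holds for lower bounds.
\item[(F2)] If $|t-j/\lambda-t'|\le1/\lambda$, then
$|z_j(t)-z_0(t')|\le2\delta$.
\end{itemize}
Property (F1) follows from the choice of $\mu$. For (F2), extend $z_0$
backwards as a constant from a time after which the bounds above hold. Solving
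the chain gives $z_j(t)=\mathbb E\,z_0(t-S_j)+o(1)$, where $S_j$ is a sum of
$j$ independent exponential variables of mean $1/\lambda$. Now
$\mathbb E|S_j-j/\lambda|\le\sqrt j/\lambda\le\sqrt{18/\lambda}$. By the
choice of $\lambda$, the difference in (F2) is at most $\delta+o(1)$.

Given a time $\tau$, its {\em $l$-th core} is the interval
$|t-\tau-l|\le1/2-\delta$, for $-4\le l\le7$. For a legal triple $\ba$, we call
$(\tau,\ba)$ a {\em lower match} if
\[
z_0\ge v_l(\ba)-\tfrac18\ \text{ on the $l$-th core for each $l$},\qquad
s(\tau)\ge\min I(\ba)-\tfrac18 ,
\]
and an {\em upper match} if
\[
z_0\le v_l(\ba)+\tfrac18\ \text{ on the $l$-th core for each $l$},\qquad
s(\tau)\le\max I(\ba)+\tfrac18 .
\]
Each point of a core of $t-\sigma$ is within $1/\lambda$ of a time
$t-j/\lambda$ in that core. Thus (F2) and the bound on $\dot s$ give:
\begin{itemize}
\item[(M)] If $\pi=(\ba,p,\sigma)$ and $D_\pi(x(t))<1/10$, then
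$(t-\sigma,\ba)$ is a lower match when $p$ is odd, and an upper match when $p$
is even.
\end{itemize}

\step{Lemma 2.}
{\em Let $(\tau,\ba)$ be a lower match and $(\tau',\ba')$ an upper match, with
$|\tau'-\tau|\le7$. Then $|\tau'-\tau-4i|<2\delta$ for some $i\in\{-1,0,1\}$.
If $\ba'$ is placed $i$ symbols after $\ba$, the two triples agree where they
overlap.}

\step{Proof.}
If the $l$-th core of $\tau$ meets the $l'$-th core of $\tau'$, then
$v_l(\ba)\le v_{l'}(\ba')+1/4$. The levels are integers, so
\begin{equation}\label{compare}
v_l(\ba)\le v_{l'}(\ba').
\end{equation}
In particular, if $l$ is even then so is $l'$.

Write $\tau'-\tau=\nu+\rho$, with $\nu$ an integer, $|\nu|\le7$ and
$|\rho|\le1/2$. Core $l$ of $\tau$ meets core $l-\nu$ of $\tau'$ for at least
five consecutive values of $l$. Choose an even one that is neither the first
nor the last. This shows that $\nu$ is even. If $|\rho|\ge2\delta$, the same
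core would also meet one of the odd cores $l-\nu\pm1$. Hence $|\rho|<2\delta$.

The overlapping levels now come in pairs of the form $(v,-v)$, so all the
inequalities (\ref{compare}) with $l'=l-\nu$ are equalities. The first pair of
a symbol has magnitude at most $q$, and the second has magnitude greater than
$q$. Therefore $\nu$ is a multiple of $4$, and the overlapping symbols agree.
\eop

\subsection*{Solutions that do not Converge}

We now prove (a). Take a solution of (\ref{closed}) that does not tend to $0$,
and put $u(t)=h(x(t-r))$. We must show that $r\ge H_m$. All times and indices
below are large.

\step{Step 1: the output keeps changing sign.}
Suppose that $u\le1/8$ on an interval $[t_1,t_2]$ of length at least $2$. By
(F1), $z_0\le1/8+\delta$ on $[t_1+\delta,t_2]$. Let $t\in[t_1+7,t_2+11]$. The
interval $[t-18,t]$ meets $[t_1+\delta,t_2]$, so (F2) gives
$\underline z(t)\le1/4$. Hence $-k(\underline z(t))\le1/8$.

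Also $\alpha(x(t))=0$. Otherwise (M) and (\ref{age}) would give a lower match
at a time $\tau\in[t_1-5.75,t_2+2.75]$. The cores of either parity extend from
before $\tau-3$ to after $\tau+6$, with gaps of length $1+2\delta$. An even
core would therefore meet $[t_1+\delta,t_2]$. But $z_0\ge7/8$ on the even cores
of a lower match.

It follows that $u\ge-1/8$ on $[t_1+r+7,t_2+r+11]$. The same argument applies
with the signs reversed. By induction,
\[
(-1)^ju\le1/8\quad\text{on }[t_1+j(r+7),\,t_2+j(r+11)],\qquad j\ge0 .
\]
Every large $t$ belongs to two consecutive intervals of this family, so
eventually $|u|\le1/8$. Let $Y=[\liminf u,\limsup u]$. All $z_j$ approach $Y$,
so (\ref{local}) gives $Y\subset k(Y)$. Hence $Y\subset k^j(Y)$ for all $j$,
and the endpoints of $k^j(Y)$ tend to $0$. Thus $u\to0$ and $x\to0$, contrary
to our assumption.

An interval on which $u\ge-1/8$ is excluded in the same way. We conclude:
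\begin{itemize}
\item[(O)] Every interval of length $2$ contains a time at which $h(x(t))>1/8$
and a time at which $h(x(t))<-1/8$.
\end{itemize}

\step{Step 2: these values come from tests.}
Suppose that $-k(\underline z(t))>1/8$. Then $\underline z(t)>1/4$, and (F2)
gives $z_0>0$ on $[t-18,t]$. By (O), $h(x(t'))>1/8$ for some $t'$ with
$|t'-t|\le1$. There are two possible causes. If $k(\overline z(t'))>1/8$, then
$z_0<0$ on $[t'-18,t']$. If $\beta(x(t'))>0$, there is an upper match at some
$\tau\in[t-14,t-7]$, and $z_0(\tau+1)<0$. Both are impossible.

Thus $-k(\underline z)\le1/8$, and by symmetry $k(\overline z)\le1/8$. From
(\ref{output}) we obtain:
\begin{itemize}
\item[(E)] If $|h(x(t))|>1/8$, some test has $D_\pi(x(t))<1/10$ and
$\ell_\pi\ge|h(x(t))|$. This test is even if $h(x(t))>0$ and odd if
$h(x(t))<0$.
\end{itemize}
For tests of one parity, $\sigma$ ranges over an interval of length $3.5$. By
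(O), (E) and (M), every interval of length $6$ therefore contains the time of a
lower match and the time of an upper match.

\step{Step 3: the input spells a sequence of symbols.}
Start with a match at a time $\tau_0$. Inductively, choose a match of the
opposite kind at a time $\tau_{i+1}\in[\tau_i+1,\tau_i+7]$. By Lemma 2,
\begin{equation}\label{spacing}
|\tau_{i+1}-\tau_i-4|<2\delta,
\end{equation}
and the triples of these matches are the successive triples $\ba_i$ of a
single sequence $(a_i)$.

Within distance $3$ of $\tau_i$ there is also a match of the kind opposite to
the one at $\tau_i$. By Lemma 2, it is within $2\delta$ of $\tau_i$ and has the
triple $\ba_i$. Using both matches, we get
\begin{equation}\label{both}
|z_0(\tau_i+p)-\kappa_p(a_i)|\le\tfrac18\quad(0\le p\le3),\qquad
\operatorname{dist}\bigl(s(\tau_i),I(\ba_i)\bigr)\le0.13 .
\end{equation}
Any other match is within distance $3$ of both members of such a pair. Hence
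every match is within $4\delta$ of some $\tau_i$ and has the triple $\ba_i$.

\step{Step 4: the sequence is a run.}
For $\nu=4i+p$ with $0\le p\le3$, write
\begin{equation}\label{levels}
t_\nu=\tau_i+p,\qquad V_\nu=\kappa_p(a_i),\qquad
\widehat V_\nu=\kappa_p(F(\ba_i)).
\end{equation}
By (\ref{both}) and (F1), there is a $t\in[t_\nu-\delta,t_\nu]$ with
$(-1)^\nu u(t)>|V_\nu|-1/2$. Apply (E) at time $t-r$, followed by (M) and
Step 3. Since weights are integers, we find an index $\nu'$, of the same
parity as $\nu$, such that
\begin{equation}\label{parent}
|V_\nu|\le|\widehat V_{\nu'}|,\qquad
|t_\nu-t_{\nu'}-r-9|\le\tfrac34+5\delta=0.8 .
\end{equation}

Consecutive times $t_\nu$ differ by between $0.98$ and $1.02$. So
$t_{(\nu+1)'}-t_{\nu'}$ lies in $[-0.62,2.62]$. As $(\nu+1)'-\nu'$ is odd, it
must equal $1$. Thus $\nu-\nu'$ is an even constant, and it is positive by
(\ref{parent}). It cannot be $2$ modulo $4$, for then $\nu\equiv2\pmod4$ would
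give $|V_\nu|>q\ge|\widehat V_{\nu'}|$.

Write $\nu-\nu'=4N$. The second inequality in (\ref{parent}) gives
$N\le r+10$. The first gives both $a_{i+N}\le F(\ba_i)$ and
$a_{i+N}^*\le F(\ba_i)^*$. Hence $a_{i+N}=F(\ba_i)$, and the sequence is an
$N$-run.

\step{Step 5: its blocks encode $m$.}
Consider a block that begins at $i$. Its length $L$ is finite, because the
bits are $N$-periodic. For each index $i'$ of the block, (\ref{both}) gives
$z_0(\tau_{i'}+2)\ge P+7/8$. By (F2), $\psi=1$ throughout
$[\tau_i+2,\tau_{i+L}+2]$.

By (\ref{both}) and $|\dot s|\le2\theta$, the value of $1-s$ lies in
$[0.86,1.14]$ at the left end of this interval, and in $[0.36,0.64]$ at the
right end. Solving $\dot s=\theta(1-s)$ gives
\[
0.29\le\theta(\tau_{i+L}-\tau_i)\le1.16 .
\]
With (\ref{spacing}), this yields $0.07\le\theta L\le0.3$, which implies
(\ref{length}). Lemma 1(i) now gives $H_m+10\le N\le r+10$. This proves (a).
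\eop

\subsection*{Periodic Solutions}

To prove (b), suppose that $H_m<\infty$. Take the periodic $N$-run of
Lemma 1(ii), with $L=0.17\cdot10^m$ and $N$ large. Define $V_\nu$ and
$\widehat V_\nu$ as in (\ref{levels}), so that $\widehat V_\nu=V_{\nu+4N}$. We
will transmit each level for a time $T\in[1,1+\eta]$, where $\eta=10^{-4}$, and
show that the output is an exact translate of the input.

\step{The sign changes.}
Let $\varepsilon=1/(10\mu)$. The function $\phi(t)=\sat(K(1-e^{-\mu t}))$
equals $\pm1$ for $\pm t\ge\varepsilon$. Let $\omega$ agree with $\phi$ on
$[-T/2,T/2]$ and satisfy $\omega(t+T)=-\omega(t)$. Let $c$ be the bounded
solution on $\R$ of $\dot c=\mu(\omega-c)$. Then $|c|\le1$ and $c(t+T)=-c(t)$.

Since $\omega=-1$ on $[-T+\varepsilon,-\varepsilon]$, we have
$c(-\varepsilon)\le-0.99$. As $|\dot c|\le2\mu$, it follows that $c\le-1/2$ on
$[-\varepsilon,\varepsilon]$. On $[\varepsilon,T-\varepsilon]$ we have
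$\omega=1$, and so
\[
c(t)=1-e^{-\mu(t-\Delta)},\qquad
\Delta=\varepsilon+\mu^{-1}\ln(1-c(\varepsilon))\in(2\varepsilon,1/\mu).
\]
The number $\Delta$ depends continuously on $T$.

Put $C(t)=c(t+\Delta)$. Our description of $c$ covers an interval of length
$T$, and it shows that
\[
\sat(KC(t))=\omega(t)\ \text{ for all }t,\qquad
K|C(t)|\ge Q\ \text{ if }\operatorname{dist}(t,T\Z)\ge\varepsilon .
\]

\step{The input and the state.}
Define a continuous periodic input by
\begin{equation}\label{input}
u(t)=(-1)^\nu\min\bigl(|V_\nu|,K|C(t)|\bigr),\qquad
\nu T\le t\le(\nu+1)T,
\end{equation}
and let $x$ be the periodic response of (\ref{plant}). Since
$\sat(u)=\omega$, the first coordinate of $x$ is the function $c$ above. Since
$\varepsilon\le\delta/4$, (F1) gives
\begin{equation}\label{plateau}
|z_0-V_\nu|\le\delta\quad\text{on }
[\nu T+\delta/2,\,(\nu+1)T-\delta/2].
\end{equation}

Put $\tau_i=(4i+1/2)T$. We claim that, for large $N$ and every $i$,
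\begin{equation}\label{timer}
\operatorname{dist}\bigl(s(t),I(\ba_i)\bigr)\le1/50\quad\text{for }
t\in[\tau_i-1,\tau_i+20].
\end{equation}
We have $0\le s\le1$ and $|\dot s|\le\theta$, so only the two ends of a block
need attention.

Let a block begin at $i$. By (\ref{plateau}) and (F2), $\psi=1$ on
$[\tau_i+3,\tau_{i+L}]$. Between blocks $u\le P$, so (F1) and (F2) show that
$\psi=0$ outside the union, over all blocks, of the intervals
$[\tau_i-1,\tau_{i+L}+20]$. If $N$ is large, independently of $T$, it follows
that $s(\tau_i-1)\le0.001$. Hence $s\le0.004$ on $[\tau_i-1,\tau_i+20]$, and
\[
1-s(\tau_{i+L})=\bigl(1-s(\tau_i+3)\bigr)e^{-\theta(4LT-3)}\in[0.50,0.51].
\]
Here we used $0.679\le\theta(4LT-3)\le0.681$. This proves (\ref{timer}).

If $|\tau-\tau_i|\le1/\lambda$, the $l$-th core of $\tau$ lies in the interval
of (\ref{plateau}) with $\nu=4i+l$, because $7\eta+1/\lambda\le\delta/2$. We
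draw two conclusions. First, $(\tau_i,\ba_i)$ is both a lower and an upper
match. Second, by (F2) and (\ref{timer}), a test $(\ba_i,p,\sigma)$ has defect
at most $1/20$ at time $t$ whenever $|t-\sigma-\tau_i|\le1/\lambda$.

\step{The output.}
Fix $t$, and choose $\nu=4i+p$ with $t-\Delta\in[(\nu+9)T,(\nu+10)T]$. Then
\[
|t-\tau_i-9-p|\le0.51 .
\]
By (\ref{age}) and the second conclusion above, some test $(\ba_i,p,\sigma)$
contributes its full weight $|\widehat V_\nu|$ at time $t$.

Let $(\ba,p',\sigma')$ be any test of the same parity with defect less than
$1/10$ at time $t$. By (M), Lemma 2 and the first conclusion, there is an $i'$
with $\ba=\ba_{i'}$ and $|t-\sigma'-\tau_{i'}|<2\delta$. Therefore
\[
|(\tau_{i'}+p')-(\tau_i+p)|\le0.51+0.75+0.02<1.5 .
\]
Since $p'$ and $p$ have the same parity, this forces $(i',p')=(i,p)$. Thus
$\alpha(x(t))=|\widehat V_\nu|$ if $\nu$ is odd, and
$\beta(x(t))=|\widehat V_\nu|$ if $\nu$ is even.

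At all times $\underline z<0<\overline z$, so the terms involving $k$
contribute nothing to (\ref{output}). Also $c(t)=C(t-\Delta)$ is nonnegative
if $\nu$ is odd, and nonpositive if $\nu$ is even. Consequently
\[
h(x(t))=(-1)^\nu\min\bigl(|V_{\nu+4N}|,K|C(t-\Delta)|\bigr).
\]
As $|C|$ has period $T$, comparison with (\ref{input}) shows that
$h(x(t))=u(t+r)$, where
\[
r=(4N-9)T-\Delta .
\]
So $x$ is a nonconstant periodic solution of (\ref{closed}) with this delay.

As $T$ ranges over $[1,1+\eta]$, the delay $r$ covers the interval
$[4N-9,\,(4N-9)(1+\eta)-1]$, by continuity. For large $N$, consecutive
intervals of this form overlap. They therefore cover all large delays, which
proves (b).
\eop

\section*{Concluding Remarks}

The rate $\theta$ affects no steady state, either of the system or of the
extended system of \cite{remark}. The argument given there for
pseudo-oscillations applies to every member of our family. The practical
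difficulty of telling these transients from true oscillations thus has a
logical counterpart: even with the exact equations in hand, one cannot in
general decide whether true oscillations occur at any delay.

Our periodic solutions are not continuations of the period-two orbits of $k$.
By Step 1, the output of every nonconvergent solution eventually changes sign
in each interval of length $2$, however long the delay. So square waves of
period close to $2r$ are absent for large $r$, even when the loop oscillates.

We make no claim that the periodic solutions are stable. The dimension $n$ is
enormous, and the systems are neither smooth nor strongly monotone. It would be
interesting to know the least dimension in which the problem is undecidable,
and whether it becomes decidable for piecewise affine cyclic or tridiagonal
loops.

\end{document}
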